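# On Online Replacement in Translation Caches That Skip Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the VAT model of Jurkiewicz and Mehlhorn, every memory access reads a full root-to-leaf path of the translation tree. Real translation caches can resume the walk at the lowest cached node. We ask how large such a cache must be for an online replacement strategy to match, up to a constant factor, an optimally managed cache of size $W$.

Let the tree have arity $K$ and depth $d$, and let $d\le W\le K^{\theta d}$ for a fixed $\theta<1$. We show that the answer is $\Theta(\alpha(d)\,W)$, where $\alpha$ is the inverse Ackermann function. We also determine the trade-off below this threshold, up to a constant factor in the cache size. Let $\alpha_1,\alpha_2,\alpha_3,\dots$ be the hierarchy $\log,\log^*,\log^{**},\dots$. For all $W$ and $c$, a deterministic strategy with $O(cW)$ cells is $O(\alpha_c(d))$-competitive. For fixed $c$ and $W$ in the range above, every randomized strategy with $cW/4$ cells has ratio $\Omega(\alpha_c(d))$.

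## 1. Introduction

When we analyze an algorithm in a memory model, we usually decide ourselves what the cache holds. The machine has to make these decisions without knowing the future. A theorem of Sleator and Tarjan [14] closes the gap: LRU with twice the cache size incurs at most twice the optimal number of faults. A model that lacks such a theorem may promise running times that no machine can deliver.

Jurkiewicz and Mehlhorn [7] introduced the VAT model to account for the cost of virtual address translation. An address is translated by a walk from the root to a leaf of a tree of depth $d$, and each node of the walk must be brought into a translation cache (TC). The Sleator–Tarjan theorem applies to this cache. They also show that little is lost if the TC always holds all ancestors of its nodes.

Both facts rest on the rule that every walk starts at the root. Hardware need not follow this rule. A hit in the translation lookaside buffer (TLB) avoids the walk altogether, and a cached partial translation lets the walk skip the upper layers [2]. Skipping adds a new decision to replacement. A low node saves much on few addresses, and a high node saves little on many. Moreover, a strategy can cheaply exchange a node for a descendant, but not for an ancestor.

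> *Is there a Sleator–Tarjan theorem for translation caches that skip?*

There is none, but it fails by an extremely slowly growing factor. We define the model and state the theorems in Section 2. The results of [7] give a constant competitive ratio with a cache that is $O(d)$ times larger. We reduce this factor to $O(\alpha(d))$. With a constant factor, we obtain ratio $O(\log d)$, $O(\log^* d)$, $O(\log^{**}d)$, and so on, depending on the constant, see Section 4. These bounds hold for all cache sizes and all request sequences.

For $d\le W\le K^{\theta d}$, which is essentially the range assumed in [7], these cache sizes are optimal up to constant factors, even for randomized strategies, see Section 5. A single combinatorial object yields both the strategy and the hard inputs, see Section 3. We discuss the scope of the results in Section 6 and close with open problems in Section 7.

**Related Work:** Barr, Cox, and Rixner [2] compare caches with and without skipping by simulation. The follow-up [8] to the VAT paper keeps the full walk. Bender et al. [3] analyze TLB misses together with paging, but charge a fixed cost per miss. In tree caching [5] and dependency-aware caching [6], the cached set must be closed under dependencies, which is the restriction that we remove.

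Resuming from the deepest stored state also occurs in the serving of recurrent language models. Shirokikh and Nikolenko [13] optimize checkpoints on a single path for a distribution of requests, and leave trees with eviction to future work. The authors of [12] compare an eviction rule with the best deterministic online rule for a class of workloads. Kantor and Kutten [9] study a directed line on which any node may be requested and storage is rented rather than bounded. The optimal ratio for $n$ requests is then $\Theta(\log n/\log\log n)$. For the $k$-server problem on trees, where servers cannot be duplicated, no number of extra servers gives a constant ratio [4]. We know of no earlier competitive analysis of translation caches that skip.

We borrow three techniques. Matias and Porat [11] support backward steps in a list by storing a root path of a virtual tree numbered in preorder. We use their device with a different tree. A clock that runs only while the cache is full underlies Young's GreedyDual [16]. Delaying an action according to its price is the rent-or-buy rule of Karlin et al. [10]. Trade-offs governed by the functions $\alpha_c$ are familiar from range queries [1, 15].

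## 2. The VAT Machine and the Skipping Machine

The translation tree $T$ is a complete $K$-ary tree of depth $d$, with $K,d\ge2$. The leaves are on layer $0$, and the root is on layer $d$. Every node counts as its own ancestor. We write $T_v$ for the subtree rooted at $v$ and say that its nodes are *below* $v$. A program issues a sequence of **requests**, each of which is a leaf.

On a VAT machine, all nodes on the path to the requested leaf are accessed in order, and each must be in the TC when it is accessed. The cost is the number of insertions into the TC. We keep this cost measure and change the access rule.

**Definition 1.** A **skipping TC** of size $W$ has $W$ cells, which are initially empty. Each cell can hold one node. The root needs no cell and always counts as cached. A node may be inserted, at cost one, if its parent is cached. The insertion may overwrite any cell, including that of the parent. Evictions are free. A request is served as soon as the requested leaf is cached.

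Thus a walk from a cached node on layer $h$ to a leaf costs $h$ and needs one cell. We write $\mathrm{OPT}(W)$ for the minimum cost of serving a given sequence with $W$ cells.

An online strategy is **$\rho$-competitive against size $W$** if, on every fixed sequence, its expected cost is at most $\rho\cdot\mathrm{OPT}(W)$ plus a constant that does not depend on the sequence. Throughout,
$$D=d-\lceil\log_K W\rceil .$$
If $D\ge0$, then layer $D$ is the highest layer with at least $W$ nodes.

### 2.1 Relation to the VAT Model

A strategy has the *initial segment property* (ISP) if it always holds all ancestors of its nodes. Such a strategy is legal on both machines. Jurkiewicz and Mehlhorn define ISLRU, an online variant of LRU with ISP. They prove that for $W'>d$, ISLRU with $2W'$ cells performs at most twice as many insertions as any VAT strategy with $W'$ cells, if both start empty [7].

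**Proposition 2.** *ISLRU with $2dW+2$ cells is $2$-competitive against size $W$. No strategy with ISP and fewer than $DW$ cells has a finite ratio against size $W$.*

*Proof.* Add to the content of an optimal skipping TC all ancestors of its nodes. This gives a VAT strategy with $dW+1$ cells and cost at most $\mathrm{OPT}(W)+1$. The first claim follows.

For the second, choose $W$ leaves with distinct ancestors on layer $D$ and request them cyclically. Then $\mathrm{OPT}(W)\le dW$. A strategy with ISP and fewer than $DW$ cells cannot hold all these leaves, and hence pays in every cycle. ∎

### 2.2 Eager Strategies

A strategy is **lazy** if its only insertions are those of the walks from the lowest cached ancestor of each request to the request. Our strategy will be easier to describe as an eager one, and the optimum will be easier to analyze as a lazy one. As in [7], the distinction does not matter.

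**Lemma 3.** *Every strategy can be made lazy without increasing its size or its cost. An online strategy remains online.*

*Proof.* Let $e_i$ be the node in cell $i$ of the given strategy, or the root if the cell is empty. The lazy strategy maintains an ancestor $l_i$ of $e_i$ and caches the set of all $l_i$. Let $P_i$ be the path from $l_i$ (exclusive) to $e_i$ (inclusive), and call $\bigcup_i P_i$ the *debt*.

If the given strategy puts a child of $e_j$ into cell $i$, we set $l_i:=l_j$. If it puts a child of the root there, or empties the cell, $l_i$ becomes the root. This requires no insertion. The debt grows by at most one node per insertion of the given strategy.

When the given strategy serves a request $e_j$, we walk to $e_j$ from its lowest cached ancestor. Each node $u$ that we insert lies on $P_j$. We set $l_i:=u$ for all $i$ with $u\in P_i$, which removes $u$ from the debt. Hence we insert no more often than the given strategy. ∎

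### 2.3 The Price of Online Replacement

Let $f^{(n)}$ denote the $n$-fold iterate of $f$. For $n\ge0$, define
$$a_1(n)=2^n,\qquad a_{c+1}(n)=a_c^{(n)}(1),$$
and let
$$\alpha_c(d)=\min\{n\ge1: a_c(n)\ge d\},\qquad \alpha(d)=\min\{c\ge1:\alpha_c(d)\le3\}.$$
So $\alpha_1(d)=\lceil\log_2 d\rceil$, $\alpha_2(d)=\log^*d$, and $\alpha$ is the inverse Ackermann function.

By induction, $a_c(n+1)\ge2a_c(n)$ and $a_c(n)\ge2^n$. For $n\ge3$, we have $a_{c+1}(n)=a_c(a_{c+1}(n-1))\ge a_c(n+1)$. Applying this repeatedly gives
$$\alpha(d)\le c+\alpha_c(d)\qquad\text{for all }c. \tag{1}$$

**Theorem 4.** *For all $W,c\ge1$, there is a deterministic online strategy with $12(c+1)W+1$ cells whose cost on every sequence is at most $512\,\alpha_c(d)\cdot\mathrm{OPT}(W)$.*

**Theorem 5.** *Let $c\ge1$, $W\ge\max(d,2c)$, and $D\ge1$. If a randomized online strategy with at most $cW/4$ cells is $\rho$-competitive against size $W$, then $\rho\ge(\alpha_c(D)-6)/192$.*

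**Corollary 6.** *Fix $\theta<1$ and $\rho\ge1536$, and let $d\le W\le K^{\theta d}$. The least number of cells with which an online strategy can be $\rho$-competitive against size $W$ is $\Theta(\alpha(d)W)$ as $d\to\infty$, with or without randomization.*

*Proof.* For the upper bound, use Theorem 4 with $c=\alpha(d)$.

For the lower bound, suppose that $k$ cells suffice, and let $c=\lceil4k/W\rceil$. We show that $\alpha(d)\le c+O(1)$. If $2c>W$, then $c>d/2$, and this is clear. Otherwise, Theorem 5 gives $\alpha_c(D)=O(1)$. Since $d=O(D)$ and $a_c$ at least doubles in each step, also $\alpha_c(d)=O(1)$. Now apply (1). ∎

## 3. A Tree That Grows Quickly

Both proofs use an auxiliary tree. Its elements are called vertices, to distinguish them from the nodes of $T$.

**Definition 7.** For integers $c,x\ge1$, the **plan** $\mathcal A=\mathcal A(c,x)$ is the ordered rooted tree with the following properties. Its vertices are numbered $0,1,2,\dots$ in preorder. A vertex $p$ of depth less than $c$ has $x2^p$ children. The vertices of depth $c$ are leaves.

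The plan can be built depth first, because the number of a vertex is known before its children are needed. We write $\pi(q)$ for the parent of $q$. Grouping the vertices by their parents gives
$$\sum_{q\ge1}16^{-\pi(q)}\le\sum_{p\ge0}x2^p16^{-p}=\frac{8x}{7}. \tag{2}$$

**Lemma 8.** *The number $|\mathcal A|$ of vertices satisfies $a_c(x)\le2^{|\mathcal A|}\le a_c(3x+3)$.*

*Proof.* For $c=1$, we have $|\mathcal A|=x+1$. So let $c\ge2$. Consider a subtree of height $r$ whose root has number $p$, and let $F_r(p)$ be the first number after this subtree. Then
$$F_1(p)=p+1+x2^p,\qquad F_{r+1}(p)=F_r^{(x2^p)}(p+1),\qquad|\mathcal A|=F_c(0).$$
Put $y=x+2$. We claim that
$$a_r(p)\le F_r(p)\qquad\text{and}\qquad F_r(p)+y\le a_r(2^{p+y}).$$
This holds for $r=1$. If it holds for $r$, then $F_r(p)+y\le a_r^{(2)}(p+y)$, and hence
$$F_{r+1}(p)\ge a_r^{(x2^p)}(1)=a_{r+1}(x2^p),$$
$$F_{r+1}(p)+y\le a_r^{(2x2^p)}(p+1+y)\le a_{r+1}(2x2^p+p+y).$$
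The last step uses $p+1+y\le a_r^{(p+y)}(1)$. Since $p\le x2^p$ and $2x2^p+p+y\le(3x+3)2^p\le2^{p+y}$, the claim holds for $r+1$.

For $p=0$ and $r+1=c$, the last two displays give $a_c(x)\le|\mathcal A|\le a_c(3x+2)$. Finally, $2^{|\mathcal A|}\le a_{c-1}(|\mathcal A|)\le a_c(3x+3)$. ∎

## 4. TRACK, or Waiting Before Moving Down

In this section, we prove Theorem 4. Let $x=\alpha_c(d)$, $N=8x$, and $\mathcal A=\mathcal A(c,x)$.

Let $L$ be the least integer with $16^L>d$. For $0\le j<L$, the nodes on layer $16^j-1$ have **rank** $j$. The root has rank $L$, and the other nodes have no rank. A walk that starts at rank $j$ costs less than $16^j$. A walk that inserts a node of rank $j$ and continues to a leaf costs at least $16^j$. By Lemma 8, $2^{|\mathcal A|}\ge d\ge16^{L-1}$, so $0,\dots,L-1$ are vertices of the plan.

### 4.1 Trackers

A tracker searches for the lowest node from which its future requests can all be served. It moves down over time and is pushed up by requests. Before each step down, it waits as long as it would cost to undo the step. Time is measured by an internal clock, which we describe in Section 4.2.

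**Definition 9.** A **tracker** consists of a fixed **anchor** $v$ of some rank $b<L$, a leaf $y$ below $v$ called the **guide**, and a **position** $p\in\{0,\dots,b\}$. Let $y_q$ denote the ancestor of $y$ of rank $b-q$. The tracker keeps $y_q$ in the TC for every ancestor $q$ of $p$ in the plan. It expires $\ell_b=N16^b$ time units after its creation.

Thus a tracker stores at most $c+1$ nodes. They include the anchor $y_0$ and the **finger** $y_p$. For $1\le q\le b$, let $w_q=16^{b-\pi(q)}$. By (2),
$$\sum_{q=1}^b w_q\le\ell_b/7. \tag{3}$$

A tracker changes in two ways.

1. When it has been in position $q-1<b$ for $w_q$ time units without interruption, it **advances** to position $q$.
2. When it is **handed** a leaf $z$ below $v$, it finds the largest $p'\le p$ such that $z$ is below $y_{p'}$. If $p'<p$, it **retreats** to position $p'$. In either case, $z$ becomes the guide. A change of guide alone does not interrupt the waiting.

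**Lemma 10.** *With one spare cell for walking, the advances and retreats of a tracker of rank $b$ cost at most $2\ell_b$ in total.*

*Proof.* In preorder, every proper ancestor of $q$ is an ancestor of $q-1$. So an advance to $q$ requires only the walk from $y_{q-1}$ to $y_q$. It costs less than $16^{b-q+1}\le w_q$, the length of the preceding waiting period. The waiting periods are disjoint, so their total length is at most $\ell_b$.

Consider a retreat from $p$ to $p'$. Let $g$ be the lowest common ancestor of $p$ and $p'$ in the plan. Since $p'<p$, we have $g\ne p$. Let $q$ be the child of $g$ whose subtree contains $p$. This subtree is an interval of numbers that starts at $q$ and contains $p$ but not $p'$. Hence $p'<q\le p$.

The tracker drops its nodes strictly below $y_g$ and walks from $y_g$ to $y_{p'}$, keeping the nodes that it needs. This costs less than $16^{b-g}=w_q$. We charge it to the waiting period of the most recent advance to $q$. No period is charged by two retreats, because the position is now less than $q$. ∎

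### 4.2 The Strategy

**Definition 11.** **TRACK** starts with no trackers and with its clock at $0$. It serves a request $z$ as follows.

1. If some anchor is an ancestor of $z$, hand $z$ to the tracker with the lowest such anchor, and let $f$ be the finger of this tracker afterwards. Otherwise, let $f$ be the root.
2. If $f\ne z$, walk from $f$ to $z$. Create a tracker with guide $z$ and position $0$, anchored at the node of this walk whose rank is one less than that of $f$. The tracker used in step 1, if any, is its **creator**.
3. If there are now $12W$ trackers, run the clock until at least one expires. Perform the advances that become due, and remove the expired trackers.

The clock stands still outside step 3, so several requests may have the same time. The words "earlier" and "later", applied to two requests, refer to their order in the sequence.

A new anchor lies strictly below all existing anchors on the path to $z$. Hence trackers that exist simultaneously have distinct anchors. There are never more than $12W$ trackers, so $12(c+1)W+1$ cells suffice.

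For the analysis, we let the clock run on after the last request until all trackers have expired. Let $S$ be the sum of the lifetimes of all trackers. The walk that creates a tracker of rank $b$ costs less than $16^{b+1}\le2\ell_b$. Together with Lemma 10, this gives
$$\text{cost of TRACK}\le4S. \tag{4}$$

### 4.3 Comparison with the Optimal Strategy

Fix a lazy optimal strategy OPT with $W$ cells, and let $C$ be its cost. Let $t_{\mathrm{end}}$ be the time of the last request. When we speak of a time $t$, we exclude the finitely many moments at which a request arrives or a tracker expires.

For $t<t_{\mathrm{end}}$, let $M(t)$ be the content of the cells of OPT after it has served all requests before $t$. For $t>t_{\mathrm{end}}$, let $M(t)=\emptyset$. At every time $t<t_{\mathrm{end}}$ there are exactly $12W$ trackers, and therefore
$$R:=\int_0^\infty|M(t)|\,dt\le W t_{\mathrm{end}}\le S/12. \tag{5}$$

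We will bound $S$ in terms of $R$ and $C$. The requests *during the life* of a tracker are the request that creates it and all later ones up to its removal. A tracker is **dirty** if OPT inserts its anchor while serving one of these requests.

**Lemma 12.** *The lifetimes of the dirty trackers sum to at most $2NC$.*

*Proof.* Each insertion makes at most one tracker dirty. If the highest rank inserted by a walk of OPT is $j$, then the walk costs at least $16^j$, and it accounts for lifetimes of at most $\ell_0+\dots+\ell_j\le2N16^j$. ∎

The trackers that exist at time $t$ form a forest under the ancestor relation of their anchors. A tracker is **terminal** at time $t$ if it has no child in this forest, and **branching** if it has at least two. There are no more branching trackers than terminal ones.

**Lemma 13.** *The integral over time of the number of terminal trackers is at most $R+NC$.*

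*Proof.* Let $r$ be a request, let $j<L$, and let $v$ be the ancestor of $r$ of rank $j$. Let $f_j(r)$ be the time from $r$ to the next request below $v$, and let $g_j(r)$ be the time since the previous one. If there is no such request, the value is $\infty$. Both quantities are nonincreasing in $j$. Define
$$\Phi(r)=\max_j\min(\ell_j,f_j(r)),\qquad\Psi(r)=\max_j\min(\ell_j,g_j(r)).$$

Suppose that a tracker of rank $b$ is terminal at time $t$, and let $r$ be the last request below its anchor before $t$. The time from $r$ to $t$ is less than $\min(\ell_b,f_b(r))\le\Phi(r)$. Trackers that are terminal at the same time have disjoint subtrees, and hence distinct requests $r$. So the integral is at most $\sum_r\Phi(r)$.

Next, we show that $\sum_r\Phi(r)=\sum_r\Psi(r)$. Let $0<\lambda\le\ell_{L-1}$, and let $j$ be least with $\ell_j\ge\lambda$. Then $\Phi(r)\ge\lambda$ if and only if $f_j(r)\ge\lambda$, and likewise for $\Psi$ and $g_j$. For the requests below a fixed node of rank $j$, the values of $f_j$ and of $g_j$ form the same multiset. Hence equally many requests satisfy $\Phi(r)\ge\lambda$ and $\Psi(r)\ge\lambda$. Integration over $\lambda$ gives the identity.

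It remains to bound $\sum_r\Psi(r)$. Let $j$ attain the maximum in $\Psi(r)$, and let $v$ be the ancestor of $r$ of rank $j$. If OPT inserts $v$ while serving $r$, it pays at least $16^j\ge\Psi(r)/N$. Such requests contribute at most $NC$.

Otherwise, OPT serves $r$ from a cached node $u$ below $v$. Being lazy, it inserts $u$ only for requests below $u$. So it has held $u$ ever since the previous request below $v$, a period of length $g_j(r)\ge\Psi(r)$. We charge $\Psi(r)$ to the storage of $u$ during this period. The period ends with a request below $u$ and has no such request in its interior. Hence the periods charged to the same node do not overlap, and these requests contribute at most $R$. ∎

Now consider a tracker with anchor $v$ that has exactly one child at time $t$, with anchor $v'$. Its **region** is $T_v\setminus T_{v'}$. For every node of the region, $v$ is the lowest ancestor that is an anchor. So the regions at time $t$ are disjoint.

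Such a tracker is **covered** at time $t$ if its region contains a node of $M(t)$. At most $|M(t)|$ trackers are covered. If it is neither covered nor dirty, it is **superfluous** at time $t$. The next lemma is the reason for moving the fingers down.

**Lemma 14.** *A tracker is superfluous for at most half of its lifetime.*

*Proof.* Let $\sigma$ be a tracker with anchor $v$ of rank $b$ that is not dirty. We may assume $b\ge1$, since otherwise $\sigma$ never has a child. Call a request *local* if it is below $v$ and occurs during the life of $\sigma$. Let $z$ be the last local request.

For $1\le q\le b$, let $u_q$ be the ancestor of $z$ of rank $b-q$. Let $r_q$ be the last local request that is not below $u_q$. If there is none, let $r_q$ be the request that created $\sigma$. Let $s_q$ be the time of $r_q$.

*Claim. The requests later than $r_q$ at which $\sigma$ creates a tracker anchored at $u_q$ all lie in a time interval $J_q$ of length at most $w_q$.*

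To see this, consider the first request later than $r_q$ that is handed to $\sigma$. Once it has been handed over, the guide is below $u_q$, and so are all later local requests. From then on, no retreat ends in a position less than $q$. So $\sigma$ has at most one stay in position $q-1$, and this stay lasts at most $w_q$ time units. Only in this position can $\sigma$ create a tracker of rank $b-q$. This proves the claim.

Let $\sigma$ be superfluous at time $t$, and let $\sigma'$ be its child, with anchor $v'$.

First assume that $z$ arrives before $t$. The request that created $\sigma'$ is below $v$, and so it is not later than $z$. Hence $t$ lies within $\ell_{b-1}=\ell_b/16$ time units after $z$.

Now assume that $z$ arrives after $t$. At time $t$, OPT holds no node of the region $T_v\setminus T_{v'}$. Every node of the region other than $v$ has its parent in the region, so OPT can enter the region only by inserting $v$. Since $\sigma$ is not dirty, *all local requests after $t$ are below $v'$*. In particular, $v'$ is an ancestor of $z$.

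Go from $\sigma'$ to its creator, then to the creator of that tracker, and so on, as long as the creator exists and is anchored strictly below $v$. Let $\sigma''$ be the last tracker reached, and let $t''$ be its creation time. Its anchor is an ancestor of $v'$, and hence equals $u_q$ for some $q\ge1$. Along the chain, the ranks increase strictly, and each tracker was created during the life of the next. Therefore
$$t''<t\le t''+\ell_{b-q}+\ell_{b-q-1}+\dots+\ell_0\le t''+2\ell_{b-q}.$$
Also $s_q<t$, because all local requests after $t$ are below $u_q$. There are two cases.

- If $\sigma''$ was created by $r_q$ or an earlier request, then $s_q<t\le s_q+2\ell_{b-q}$.
- Otherwise, $\sigma$ existed when the request that created $\sigma''$ arrived. That request was therefore handed to a tracker anchored in $T_v$. By the choice of $\sigma''$, this tracker is $\sigma$. So $t''\in J_q$, and $t$ lies in a fixed interval of length $w_q+2\ell_{b-q}$.

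By (3), the total length of all these intervals is at most
$$\frac{\ell_b}{16}+\sum_{q=1}^b\bigl(w_q+4\ell_{b-q}\bigr)\le\Bigl(\frac1{16}+\frac17+\frac4{15}\Bigr)\ell_b<\frac{\ell_b}{2}.\qquad∎$$

*Proof of Theorem 4.* At any time, every tracker is terminal, branching, covered, dirty, or superfluous. We integrate over time and use Lemmas 12–14:
$$S\le2(R+NC)+R+2NC+S/2.$$
By (5), $3R\le S/4$. Hence $S\le16NC=128xC$. By (4), TRACK pays at most $512xC$. ∎

## 5. The Lower Bound

The hard input makes a strategy descend along $n$ paths in parallel. From time to time, a few of the paths are revisited at a higher point. The offline strategy knows which ones, and leaves a node behind only on these. An online strategy has to be prepared on nearly all paths, and on $c$ nested time scales at once.

Let $\mathcal A=\mathcal A(c,x)$ and $H=2^{|\mathcal A|}$. Let $n$ and $s$ be integers with $1\le s\le n\le K^{d-H}$. Take the $n$ leftmost nodes on layer $H$. For a vertex $p$ of the plan, let $v_{i,p}$ be the leftmost descendant on layer $H/2^p$ of the $i$-th of these nodes. This layer is at least $2$. Let $z_{i,p}$ be a leaf below the *second* child of $v_{i,p}$.

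**Definition 15.** A **round** is generated by a depth-first traversal of the plan. Whenever the traversal has finished the subtree of a vertex $q\ne0$, it draws a uniformly random $s$-element set $X_q\subseteq\{1,\dots,n\}$, independently of everything before. It then requests $z_{i,q}$ for all $i\in X_q$.

**Lemma 16.** *With $n+cs$ cells, every round can be served offline at cost at most $3nH+d$.*

*Proof.* We first reach the nodes $v_{i,0}$ layer by layer. In each step, we replace a cached node by those of its children that are ancestors of some $v_{i,0}$, and the last child overwrites the parent. This needs $n$ cells. There are $\lceil n/K^j\rceil$ such ancestors on layer $H+j$, so the cost is at most $2n+d$.

When the traversal enters $q\ne0$, we move the $n$ cells from the nodes $v_{i,q-1}$ to the nodes $v_{i,q}$. We also reserve $s$ further cells to keep $v_{i,q}$ for $i\in X_q$. When the subtree of $q$ is finished, we use these cells to walk to the requested leaves, and then release them.

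At most $c$ vertices have reserved cells at any moment. The moves cost at most $nH$, and the walks cost at most $s\sum_{q\ge1}H/2^q\le nH$. Since $H\ge2$, the total is at most $3nH+d$. ∎

**Lemma 17.** *An online strategy with $k$ cells has expected cost at least $\frac sn\,(cn-k)\,\frac{xH}{2}$ in a round, whatever its state at the start of the round.*

*Proof.* For $q\ne0$, let $Q_{i,q}$ be the path in $T$ from $v_{i,\pi(q)}$ (exclusive) to $z_{i,q}$ (inclusive). For each leaf $\eta$ of the plan, we inspect the TC just before the first request generated by $\eta$ is revealed. We call the pair $(i,q)$ **exposed** if, at the inspection for some leaf in the subtree of $q$, the TC holds no node of $Q_{i,q}$. Let $e_q$ be the number of indices $i$ for which $(i,q)$ is exposed.

Fix a leaf $\eta$. It has $c$ ancestors $q\ne0$, and the corresponding $cn$ paths $Q_{i,q}$ are pairwise disjoint. Indeed, their parts on the $i$-th leftmost path occupy disjoint ranges of layers, and their remaining parts branch off at different nodes. At the inspection for $\eta$, the TC meets at most $k$ of these paths. So the $e_q$ sum to at least $cn-k$ along every root-to-leaf path of the plan.

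Descend from the root of the plan by choosing children uniformly at random, and let $\mu_q$ be the probability of visiting $q$. Then
$$\sum_{q\ge1}\mu_qe_q\ge cn-k\qquad\text{and}\qquad\mu_q\le\frac1{x2^{\pi(q)}}. \tag{6}$$

Suppose that $(i,q)$ is exposed and $i\in X_q$, and let $p=\pi(q)$. Between the inspection that exposes the pair and the service of $z_{i,q}$, the strategy must insert every node of $Q_{i,q}$. We count only the $H/2^{p+1}$ nodes from $v_{i,p}$ (exclusive) to $v_{i,p+1}$ (inclusive). They lie on $Q_{i,q}$ because $q\ge p+1$. No insertion is counted twice, since the inserted node determines $i$ and $p$, and different children of $p$ are processed in disjoint periods.

Whether $(i,q)$ is exposed is decided before $X_q$ is revealed. So an exposed pair has $i\in X_q$ with probability $s/n$. By (6), the expected cost is at least
$$\frac sn\sum_{q\ge1}\mathbb E[e_q]\,\frac{H}{2^{\pi(q)+1}}\ \ge\ \frac sn\cdot\frac{xH}{2}\sum_{q\ge1}\mu_q\,\mathbb E[e_q]\ \ge\ \frac sn\,(cn-k)\,\frac{xH}{2}.\qquad∎$$

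*Proof of Theorem 5.* We may assume $\alpha_c(D)\ge7$. Let $x=\lfloor(\alpha_c(D)-4)/3\rfloor\ge1$. Then $3x+3<\alpha_c(D)$, so Lemma 8 gives $H<D$. Hence $K^{d-H}\ge W$.

Choose $s=\lfloor W/(2c)\rfloor\ge W/(4c)$ and $n=W-cs\ge W/2$. By Lemma 16 and $d\le W$, a round can be served offline with $W$ cells at cost at most $4WH$.

For $k\le cW/4$, we have $cn-k\ge cn/2$. By Lemma 17, the online strategy pays at least $scxH/4\ge WxH/16$ per round in expectation. We repeat independent rounds to make the additive constant negligible, and obtain
$$\rho\ge\frac{x}{64}\ge\frac{\alpha_c(D)-6}{192}.\qquad∎$$

**Remark.** For $k=\gamma W$ with a fixed integer $\gamma\ge1$, other parameters give more. Take $c=\gamma+1$, $s=\lfloor W/(2c^2)\rfloor$, and $n=W-cs$, where $W\ge\max(d,2c^2)$. Then $cn-k\ge W/2$, and the same proof gives $\rho=\Omega(\alpha_{\gamma+1}(D))$. In particular, a cache of double size has ratio $\Omega(\log^{**}D)$, whereas on a VAT machine it has ratio at most $2$.

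## 6. Discussion

### 6.1 May We Still Assume Optimal Replacement?

We may, at a small price. Suppose that an algorithm incurs $F(W)$ faults on a skipping TC of size $W$, under a strategy chosen by the analyst. By Theorem 4, it incurs $O(F(W))$ faults on a TC of size $O(\alpha(d)W)$ managed by TRACK. By Lemma 3, this requires no prefetching. As is usual for replacement strategies, we do not charge for bookkeeping. Here it consists of an address and a constant number of counters per tracker.

### 6.2 What about Today's Machines?

Our results concern the model as $d$ grows. For $d=4$ or $d=5$, the simple bound of Proposition 2 is better than Theorem 4. We have not optimized the constants, and we make no claim about the practical performance of TRACK.

### 6.3 The Role of the Translation Tree

The proof of Theorem 4 does not use the arity of the tree. It does use that all requests are on the same layer. A cached node then serves every request below it at the same cost, and this allows us to replace $d$ layers by $O(\log d)$ ranks with geometrically decreasing costs. The theorem makes no claim about requests to arbitrary inner nodes.

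## 7. Conclusions

We have added skipping to the translation cache of the VAT model. For $d\le W\le K^{\theta d}$, a constant competitive ratio requires a cache that is larger by a factor of $\Theta(\alpha(d))$, and randomization does not lower the order of this factor.

Two questions remain open. The first is the leading constant: which function of the hierarchy is the optimal ratio for exactly $\gamma W$ cells? The second concerns very small caches. Our lower bound needs $W$ to grow with $c$, and we do not know whether, for constant $W$, a number of cells independent of $d$ gives a constant ratio.
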